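# Exact Collaborative Extremum Seeking over Inexact Consensus at the Optimal Asymptotic Rate

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We consider $n\ge2$ agents that minimize a sum of unknown utility functions. Each agent controls one coordinate of the joint action and measures its own utility without noise. Menon and Baras showed that extremum seeking combined with a consensus filter converges locally to a neighborhood of a nondegenerate minimizer. We keep their filter, replace the seeking law by a sampled one with a common period $T$, and obtain exact convergence. Suppose the filter averages inputs in $[-1,1]$ with error at most a known $\eta<1/n$. Then the actions converge with asymptotic exponent at least $\ln\lceil 1/(n\eta)\rceil/((n-1)T)$. This holds locally under the original assumption. It holds from every initial action, with a local minimizer as the limit, if the sum is a coercive $C^3$ Morse function. Against worst-case errors of size $\eta$, no deterministic scheme guarantees a larger exponent, and none guarantees convergence if $\eta\ge1/n$. A slower, tuned variant converges exactly and exponentially, under a Polyak–Łojasiewicz condition, with a number of variables per agent that is independent of $n$.**

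## I. Introduction

In many engineered multi-agent systems, the performance of one agent depends on the decisions of the others in a way that can be measured but is hard to model. A wind farm is the standard example, since the wake of one turbine changes the power available to those behind it.

We use the formulation of Menon and Baras [1]. Agent $i\in\{1,\dots,n\}$ chooses $u_i\in\mathbb R$ and observes the value $f_i(u)$ of an unknown function of the joint action $u=(u_1,\dots,u_n)$. The agents can communicate, and their goal is

$$\min_{u\in\mathbb R^n}W(u),\qquad W=\sum_{i=1}^n f_i. \tag{P}$$

In [1] the measured utilities drive a dynamic average consensus filter [2], whose outputs drive sinusoidal extremum seeking loops. The main result, [1, Theorem 2], concerns a nondegenerate local minimizer $u^*$. If the dither frequency $\omega_c$, the gain $\epsilon$ and the amplitude $a_c$ are small, then solutions starting near $u^*$ approach an $O(\omega_c+\epsilon+a_c)$ neighborhood of it.

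Later work on (P) includes other consensus-based seeking controllers, also for dynamic agents, again with convergence to a neighborhood [3], [4]. Randomized zeroth-order methods reach any accuracy at polynomial rates, with messages that hold an entry for every agent [5]. For strongly convex utilities, the method of [6] converges linearly to a neighborhood, which is reduced by taking smaller steps and longer messages. Exact exponential convergence through a decaying dither is known for centralized extremum seeking [7]. Tracking methods such as [8] require each agent to probe its own copy of the whole decision vector, which is not possible in (P).

Optimization with quantized gradients [9]–[12] is also relevant. For one worker and a server, Lin, Kostina and Hassibi [11] give bounds on the contraction factor that match, within a class of methods, as the dimension grows. Alimisis, Davies and Alistarh [12] give a locally convergent quantized Newton method for strongly convex summands. Its communication per constant-factor improvement is quadratic in the dimension. These results assume access to derivatives and digital links. To our knowledge, the best rate for (P) over an inexact consensus filter has not been determined.

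Our main contribution is to determine this rate. Let the filter have error at most $\eta$ at the end of each sampling period of length $T$, and put

$$M=\Big\lceil\frac1{n\eta}\Big\rceil,\qquad \gamma=\frac{\ln M}{(n-1)T}.$$

For $\eta<1/n$, Theorem 2 strengthens [1, Theorem 2] in three ways.

1. The applied action, including the probing, converges to $u^*$ itself, although the consensus error need not decay.
2. The error is at most $e^{-(\gamma-o(1))t}$, whatever the conditioning of $W$. Theorem 4 shows that both $\gamma$ and the threshold $1/n$ are sharp for deterministic schemes and worst-case consensus errors.
3. If $W$ is a coercive $C^3$ Morse function, convergence to a local minimizer holds from every initial action, with no parameter tuned to $W$.

Nothing is assumed about the individual $f_i$. In exchange, the agents need a common clock, and each must know $n$, $\eta$ and its own index. The optimal scheme stores $O(n^2)$ numbers per agent. Theorem 3 obtains exact exponential convergence near $u^*$ with $O(1)$ numbers per agent, as in [1], at a slower rate and with tuning.

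Several ingredients are borrowed. Sampled extremum seeking follows [13]. Recovering a sum from residues goes back to Körner and Marton [14], and modular quantization was used for decentralized learning in [15]. Shrinking quantization ranges appear in [9], [10], preconditioning before quantization in [12], and polling along approximate Hessian eigenvectors in [16]. The converse uses a counting argument of the kind found in data-rate theorems [17] and in [11].

Section II shows how to compute sums with the consensus filter. Section III gives the seeking schemes and their convergence proofs. Section IV proves optimality and returns to the wind farm, and Section V concludes.

### Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $e_i$ for the coordinate vectors, and $B(v,R)$ for a closed ball. For a symmetric matrix, $H>0$ means positive definite. The mean of the entries of $r$ is $\bar r$. Throughout, $n\ge2$.

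## II. Summation by Dynamic Average Consensus

The filter of [1], [2] is

$$\dot x=-(I+\beta L_P)x-L_I^T\lambda+r,\qquad \dot\lambda=L_Ix. \tag{1}$$

Here $L_P$ and $L_I$ are Laplacians of a connected undirected graph, $\operatorname{rank}L_I=n-1$, and $2I+\beta(L_P+L_P^T)>0$. By [1, Lemma 2.1 and the proof of Theorem 1], $x$ is the first block of the state of a system $\dot\xi=A\xi+(r,0)$ with $A$ Hurwitz. For constant $r$, its equilibrium has $x_i=\bar r$ for all $i$.

Divide time into periods $[pT,(p+1)T)$, $p=0,1,\dots$. During each period, agent $i$ holds an action $u_i$ and a filter input $r_i\in[-1,1]$. At the end of the period it observes $f_i(u)$ and a read-out $y_i$. The network has *accuracy* $\eta>0$ if, in every period,

$$|y_i-\bar r|\le\eta\quad\text{for all }i. \tag{2}$$

The errors are otherwise arbitrary. A *scheme* is a collection of deterministic rules by which each agent chooses $(u_i,r_i)$ from its own initial action and earlier observations.

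*Lemma 2.1:* For any initial state of (1) there are $C,\sigma>0$, independent of $T$, such that the read-out $y_i=x_i$ has accuracy $Ce^{-\sigma T}$.

*Proof:* Choose $c,\sigma>0$ with $\|e^{At}\|\le ce^{-\sigma t}$. Since $\|r\|\le\sqrt n$, we have $\|\xi(t)\|\le c\|\xi(0)\|+c\sqrt n/\sigma$ for all $t$. The equilibrium for any held input has norm at most $c\sqrt n/\sigma$. The distance to it at the end of a period is therefore at most $c^2(\|\xi(0)\|+2\sqrt n/\sigma)e^{-\sigma T}$. ∎

Thus $\eta<1/n$ once $T>\sigma^{-1}\ln(nC)$, a condition that involves neither the utilities nor the desired precision. From now on we use only (2). The results therefore also apply to noisy, directed or switching networks whenever their averaging protocol satisfies (2).

*Lemma 2.2:* Let $\eta<1/n$. If each agent $j$ holds a digit $z_j\in\{0,\dots,M-1\}$, all agents can learn $\sum_jz_j$ in one period. If the $z_j$ are arbitrary integers, all agents can learn $\sum_jz_j$ modulo $M^m$ in $m$ periods.

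*Proof:* We have $1\le M-1<1/(n\eta)$. Set $r_j=2z_j/(M-1)-1$. Then $n(M-1)(y_i+1)/2$ differs from $\sum_jz_j$ by at most $n(M-1)\eta/2<1/2$, so rounding recovers the sum. For integers, apply this to each of the $m$ base-$M$ digits of $z_j\bmod M^m$, and add the results with their place values. ∎

*Theorem 1:* Let $\eta<1/n$. Let agent $j$ hold $d_j$, and put $S=\sum_jd_j$. All parameters below are common to the agents.

1) Let $d_j\in\mathbb R$, $w>0$, $m\in\mathbb N$ and $\delta=nwM^{-m}$. In $m$ periods, all agents can compute the same number $\hat S\in[-w,w]$. If $|S|<w-\delta$, then $|\hat S-S|\le\delta$.

2) Let $d_j\in\mathbb R^n$. In a total of $(n-1)m$ periods, every agent $i$ can compute the number $\hat S_i$ that part 1 would return for the $i$th components.

3) Let $d_j\in\mathbb R$ and $\delta>0$. With no prior bound on $S$, all agents can compute the same $\hat S$ with $|\hat S-S|\le\delta$. They finish together after finitely many periods.

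*Proof:* 1) Put $Q=M^m$ and $\Delta=2w/Q$. Let $z_j$ be an integer nearest to $d_j/\Delta$, and let $Z=\sum_jz_j$. Then $|\Delta Z-S|\le n\Delta/2=\delta$. By Lemma 2.2 the agents learn $Z$ modulo $Q$. They output $\Delta$ times its representative in $[-Q/2,Q/2)$. If $|S|<w-\delta$, then $|Z|<Q/2$, so this representative is $Z$.

2) Let $z_{ji}$ be the integer that agent $j$ forms from the $i$th component of $d_j$. Agent $j$ changes only its own entry:

$$\tilde z_{ji}=z_{ji}\quad(i\ne j),\qquad \tilde z_{jj}=-\sum_{i\ne j}z_{ji}.$$

The sums $\tilde Z_i=\sum_j\tilde z_{ji}$ satisfy $\sum_i\tilde Z_i=0$. Computing $\tilde Z_1,\dots,\tilde Z_{n-1}$ modulo $Q$ therefore also gives $\tilde Z_n$ modulo $Q$. Agent $i$ then recovers $\sum_jz_{ji}=\tilde Z_i-\tilde z_{ii}+z_{ii}$ modulo $Q$ from its own data.

3) Define $z_j$ as in part 1, with $\Delta=2\delta/n$. For $m=1,2,\dots$, the agents sum the digits that equal $1$ if $2n|z_j|\ge M^m$ and $0$ otherwise. They stop at the first $m$ for which the sum is zero. Then $|Z|<M^m/2$, so $m$ further periods determine $Z$. They output $\Delta Z$. ∎

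The cost of part 1 does not depend on the size of the summands. This matters near a minimizer, where $\sum_j\nabla f_j$ is small although the individual gradients need not be. Part 2 saves one sum by using side information, in the manner of index coding [18]. This saving is needed to reach the optimal exponent.

## III. Exact Collaborative Extremum Seeking

Feeding the utilities directly into (1) creates a bias at any fixed dither frequency. For example, take two agents joined by an edge of unit weight, with $L_P=0$, $f_1=\frac12u_1^2+bu_1$ and $f_2=\frac12u_2^2-bu_1$. The filter acts as $1/(s+1)$ on the mean of its inputs and as $s/(s^2+s+4)$ on their difference. Let $c_0,c_1>0$ be the real parts of these responses at the first agent's frequency. The averaged loop of [1] has its equilibrium at $\hat u_1=-2bc_1/(c_0+c_1)$, although $W=\frac12\|u\|^2$ for every $b$. The schemes below avoid this by using the filter only through Theorem 1.

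### A. The Scheme

Points of $\mathbb R^n$ are stored coordinatewise, with agent $i$ holding coordinate $i$. For a function $F$ and $a>0$, define

$$G_aF(v)_i=\frac{F(v+ae_i)-F(v)}a,$$

$$H_aF(v)_{il}=\frac{F(v+ae_i+ae_l)-F(v+ae_i)-F(v+ae_l)+F(v)}{a^2}.$$

A *survey at $(v,a)$* has two phases. In the measurement phase, the agents apply the points in these formulas, which takes at most $(n+1)^2$ periods. Agent $j$ stores $G_af_j(v)$ and $H_af_j(v)$. In the communication phase, they sum the distinct entries by part 3 of Theorem 1 with $\delta=a/n$. The result is a common vector $g$ and a common symmetric matrix $H$ with

$$\|g-G_aW(v)\|\le a,\qquad\|H-H_aW(v)\|\le a. \tag{3}$$

The periods of the communication phase need not be consecutive.

The scheme has one free parameter, $a_c>0$. It starts from $v=u(0)$ and runs stages $s=2,3,\dots$. Each stage consists of a search followed by a refinement.

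**Search.** Put $h=a_c8^{-s}$.

- **S1.** Complete a survey at $(v,h)$. Compute, by a common rule, an orthonormal eigenbasis $\phi_1,\dots,\phi_n$ of $H$.
- **S2.** Apply each of the $2n$ points $v'=v\pm h\phi_l$, and estimate $W(v')-W(v)$ within $h^3$ by part 3 of Theorem 1. If some estimate is at most $-2h^3$, replace $v$ by the first such $v'$ and return to S1. Otherwise end the search.

**Refinement.** Put $\hat u=v$ and $\rho=a_c4^{-s}$. Run the following steps at levels $\ell=s,s+1,\dots$.

- **R1.** Let $(g,H)$ be the result of the last completed survey. If $\|g\|\le2^{-\ell}$ and $H>0$, keep this $H$ for the whole level. Otherwise abandon the refinement and begin stage $s+1$ from $v$.
- **R2.** Carry out the measurement phase of a new survey at $(\hat u,\rho)$.
- **R3.** Repeat the following *iteration* until that survey is complete.
  - With $a=4^{-\ell}\rho$, each agent $j$ obtains $d_j=H^{-1}G_af_j(\hat u)$ from $n+1$ measurements.
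  - Apply part 2 of Theorem 1 with $w=3\rho$ and $m=m_\ell:=\lceil\log_M(6n^{3/2}2^\ell)\rceil$.
  - Update $\hat u_i\leftarrow\hat u_i-\hat S_i$ and $\rho\leftarrow2^{-\ell}\rho$.
  - Give one period to the communication phase of the survey.

When not measuring, the agents apply $v$ during a search and $\hat u$ during a refinement. When not communicating, they set $r_i=0$. Every branching decision depends on common data, so the agents remain synchronized.

The sums in R3 can be wrong if the window $w$ is too small. The surveys prevent such errors from producing a false limit, and they also improve the Hessian estimate.

### B. Convergence

*Assumption 1:* $W$ is $C^3$ near a point $u^*$ with $\nabla W(u^*)=0$ and $\nabla^2W(u^*)>0$.

*Assumption 2:* $W$ is $C^3$ on $\mathbb R^n$ and has bounded sublevel sets. At each critical point, its Hessian is positive definite or has a negative eigenvalue.

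Assumption 1 follows from the corresponding assumption of [1]. Assumption 2 holds for every coercive $C^3$ Morse function.

*Theorem 2:* Let the network have accuracy $\eta<1/n$, and run the scheme above.

1) Under Assumption 1, there are a neighborhood $U$ of $u^*$ and $a^*>0$, depending only on $W$, such that for all $u(0)\in U$ and $a_c\in(0,a^*]$,

$$\limsup_{t\to\infty}\frac1t\ln\|u(t)-u^*\|\le-\gamma=-\frac{\ln\lceil1/(n\eta)\rceil}{(n-1)T}. \tag{4}$$

2) Under Assumption 2, for every $u(0)\in\mathbb R^n$ and every $a_c>0$, (4) holds for some strict local minimizer $u^*$ of $W$.

*Proof:* We count the measurements of R2 as part of the first iteration of their level.

*Step 1: The actions stay in a compact set.* Every level contains at least one iteration, and every iteration divides $\rho$ by at least $4$. Hence

$$\rho\le a_c4^{-\ell}\quad\text{throughout level }\ell. \tag{5}$$

An iteration moves $\hat u$ by at most $3\sqrt n\rho$, whether or not the sums are correct. Measurements are taken within $2\rho$ of $\hat u$. Summing a geometric series, we see that if an iteration starts at $(\hat u,\rho)$, then

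$$\text{all remaining actions of that refinement lie in }B(\hat u,6\sqrt n\rho). \tag{6}$$

In particular, every action of the scheme is within $\sqrt n\,a_c$ of the current $v$. The point $v$ changes only in S2, and each change lowers $W(v)$ by at least $h^3$.

In case 2, let $\mathcal K$ be a closed ball containing all points within $\sqrt n\,a_c$ of $\{W\le W(u(0))\}$.

In case 1, choose $R$ so that $W$ is $C^3$ with positive definite Hessian on a neighborhood of $\mathcal K=B(u^*,2R)$. Let $c$ be the minimum of $W$ on $R/2\le\|u-u^*\|\le R$, so that $c>W(u^*)$. Put

$$U=\{u:\|u-u^*\|<R/2,\ W(u)<c\},\qquad a^*=R/\sqrt n.$$

A move in S2 is shorter than $R/2$ and lowers $W$, so $v$ stays in $U$.

In both cases all actions lie in the compact convex set $\mathcal K$. Every critical point in $\mathcal K$ with positive semidefinite Hessian has positive definite Hessian. In case 1, $u^*$ is the only critical point in $\mathcal K$. Since $W$ is bounded on $\mathcal K$, every search ends.

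The constants in $O(\cdot)$ below do not depend on the stage, level or iteration. Taylor's theorem on $\mathcal K$ gives $\|G_aW-\nabla W\|=O(a)$ and $\|H_aW-\nabla^2W\|=O(a)$ wherever these differences are measured. By (3), a survey at $(v,a)$ therefore satisfies

$$\|g-\nabla W(v)\|+\|H-\nabla^2W(v)\|=O(a). \tag{7}$$

*Step 2: The outcome of a search.* Let $v_s$ be the point where the search of stage $s$ ends. Then $W(v_s\pm h\phi_l)-W(v_s)>-3h^3$ for every $l$, so

$$\pm h\,\phi_l^T\nabla W(v_s)+\tfrac12h^2\phi_l^T\nabla^2W(v_s)\phi_l\ge-O(h^3).$$

Choosing the sign that makes the first term nonpositive gives $|\phi_l^T\nabla W(v_s)|=O(h)$. Adding the two inequalities gives $\phi_l^T\nabla^2W(v_s)\phi_l\ge-O(h)$. By (7), the eigenvalues $\phi_l^TH\phi_l$ of $H$ are at least $-O(h)$. Using (7) once more,

$$\|\nabla W(v_s)\|=O(8^{-s}),\qquad\lambda_{\min}(\nabla^2W(v_s))\ge-O(8^{-s}). \tag{8}$$

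*Step 3: Some refinement is never abandoned.* Suppose that all are abandoned. Then a subsequence of $(v_s)$ converges to some $u^\circ\in\mathcal K$. By (8) and Step 1, $\nabla W(u^\circ)=0$ and $H^\circ:=\nabla^2W(u^\circ)>0$. Near $u^\circ$ we have $\|v-u^\circ\|\le2\|(H^\circ)^{-1}\|\,\|\nabla W(v)\|$. Hence $\|v_s-u^\circ\|=O(8^{-s})$ along the subsequence.

Fix a large $s$ in the subsequence. We show by induction that its refinement passes every test R1, and that

$$\|\hat u-u^\circ\|\le\rho \tag{9}$$

at the start of every iteration. Initially (9) holds because $\rho=a_c4^{-s}$.

Suppose (9) has held so far, and let $\ell$ be the current level. The survey used in R1 is the last survey of the search if $\ell=s$. Otherwise it was measured at the start of level $\ell-1$. In either case, by (5) and (9), both its amplitude and its distance from $u^\circ$ are at most $a_c4^{1-\ell}$. By (7),

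$$\|g\|+\|H-H^\circ\|=O(4^{-\ell}).$$

Since $\ell\ge s$ and $s$ is large, the test is passed and $\|H^{-1}\|\le2\|(H^\circ)^{-1}\|$.

In the iteration, the sum is $S=H^{-1}G_aW(\hat u)$. By (9),

$$G_aW(\hat u)=H^\circ(\hat u-u^\circ)+O(\rho^2)+O(4^{-\ell}\rho).$$

Together with (5), this gives

$$\|S-(\hat u-u^\circ)\|=O(4^{-\ell}\rho)\le2^{-\ell-1}\rho$$

for large $s$, uniformly in $\ell\ge s$. The choice of $m_\ell$ gives $\delta\le2^{-\ell-1}\rho/\sqrt n$. Thus $|S_i|<2\rho<w-\delta$, and Theorem 1 yields

$$\|\hat u-\hat S-u^\circ\|\le2^{-\ell-1}\rho+\sqrt n\,\delta\le2^{-\ell}\rho.$$

This is (9) for the next iteration. The refinement is therefore never abandoned, a contradiction.

*Step 4: The limit and the rate.* Consider the refinement that is never abandoned. We do not assume (9) for it. By (6), $u(t)$ converges to some $u_\infty\in\mathcal K$. Each survey needs finitely many periods, so the level tends to infinity. By (7), the survey results converge to $(\nabla W(u_\infty),\nabla^2W(u_\infty))$.

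All tests R1 are passed, so $\nabla W(u_\infty)=0$ and $\nabla^2W(u_\infty)$ is positive semidefinite. By Step 1, $u_\infty$ is a strict local minimizer, and it equals $u^*$ in case 1.

Number the iterations of this refinement $k=0,1,\dots$. Let $\ell_k$ be the level of iteration $k$, and put $\Lambda_k=\ell_0+\dots+\ell_{k-1}$. Since $\ell_k\to\infty$ and $\ell_k\le\ell_0+k$, we have $k+\ell_k=o(\Lambda_k)$. The number of periods in iteration $k$ is at most

$$(n-1)m_{\ell_k}+(n+2)+(n+1)^2=(n-1)\ell_k\log_M2+O(1).$$

The refinement began at a finite time. Hence any time $t$ in iteration $k$ satisfies

$$t\le(1+o(1))(n-1)T\Lambda_k\log_M2=(1+o(1))\frac{\Lambda_k\ln2}\gamma.$$

At that time, (6) gives $\|u(t)-u_\infty\|\le12\sqrt n\,a_c2^{-\Lambda_k}$. These two bounds prove (4). ∎

### C. A Variant with Constant Memory

Choose $0<\mu\le L$ and $\rho_0>0$. Put $\kappa=L/\mu$ and

$$q=\sqrt{1-\tfrac1{2\kappa}},\quad\rho_k=\rho_0q^k,\quad\varepsilon_k=\frac{\rho_k}{\sqrt{8\kappa n}},\quad a_k=\frac{2\varepsilon_k}L,\quad m=\big\lceil\log_M\big(2n\sqrt{8\kappa n}\big)\big\rceil.$$

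Start from $\hat u^0=u(0)$. In iteration $k$, the agents first apply $\hat u^k$. Then, for $i=1,\dots,n$ in turn, they apply $\hat u^k+a_ke_i$ and sum the numbers $G_{a_k}f_j(\hat u^k)_i$ by part 1 of Theorem 1 with $w=2\rho_k$. They hold $\hat u^k$ while communicating, and only agent $i$ keeps the result $g_i$. Finally they set $\hat u^{k+1}=\hat u^k-g/L$.

An iteration takes $N=1+n(m+1)$ periods. The number of variables stored by an agent does not depend on $n$.

*Theorem 3:* Let $\eta<1/n$. Suppose that on $\mathcal B=B(u(0),9\rho_0/\mu)$ the gradient of $W$ is $L$-Lipschitz and, for some constant $W^*$,

$$0\le2\mu(W-W^*)\le\|\nabla W\|^2.$$

Suppose also that $W(u(0))-W^*\le\rho_0^2/(2L)$. Then there is a point $u_\infty\in\mathcal B$ with $W(u_\infty)=W^*$ such that

$$\|u(t)-u_\infty\|\le\frac{9\rho_0}\mu\,q^{\lfloor t/(NT)\rfloor}\quad\text{for all }t\ge0.$$

*Proof:* Put $E_k=W(\hat u^k)-W^*$. We show by induction that $E_k\le\rho_k^2/(2L)$ and that step $k$ has length at most $2\rho_k/L$. Since $1-q\ge1/(4\kappa)$,

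$$\sum_{l\ge k}2\rho_l/L\le8\rho_k/\mu. \tag{10}$$

The bounds on the earlier steps therefore give $B(\hat u^k,\rho_k/L)\subset\mathcal B$.

We have $\|\nabla W(\hat u^k)\|\le\rho_k$. Otherwise a move of length $\rho_k/L$ against the gradient would lower $W$ by more than $\rho_k^2/(2L)\ge E_k$, contradicting $W\ge W^*$ on $\mathcal B$.

Each difference quotient of $W$ is within $La_k/2=\varepsilon_k$ of the corresponding partial derivative. Also $\delta\le\varepsilon_k\le\rho_k/4$. Hence $|S|\le\rho_k+\varepsilon_k<w-\delta$, and Theorem 1 gives

$$\|g-\nabla W(\hat u^k)\|^2\le4n\varepsilon_k^2=\frac{\rho_k^2}{2\kappa}.$$

Thus $\|g\|\le2\rho_k$. This bounds step $k$ and, by (10), places $\hat u^{k+1}$ in $\mathcal B$. The Lipschitz bound on the gradient now gives

$$E_{k+1}\le E_k-\frac{\|\nabla W(\hat u^k)\|^2}{2L}+\frac{\|g-\nabla W(\hat u^k)\|^2}{2L}\le\Big(1-\frac1\kappa\Big)E_k+\frac{\rho_k^2}{4\kappa L}\le\frac{\rho_{k+1}^2}{2L}.$$

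This completes the induction. By (10), $\hat u^k$ has a limit $u_\infty$ with $\|\hat u^k-u_\infty\|\le8\rho_k/\mu$, and $W(u_\infty)=W^*$. Probing adds at most $a_k\le\rho_k/\mu$. ∎

Under Assumption 1, let $\mu$ and $L$ bound the Hessian eigenvalues on a ball around $u^*$, and let $W^*=W(u^*)$. The hypotheses then hold for small $\rho_0$ and $u(0)$ close enough to $u^*$, and $u_\infty=u^*$. If the Lipschitz and Polyak–Łojasiewicz conditions hold on all of $\mathbb R^n$, every $u(0)$ is covered by taking $\rho_0$ large.

## IV. Consensus Accuracy vs. Learning Rate

### A. A Matching Bound

*Theorem 4:* Let $\eta>0$, and let $W_0$ be any function with a minimizer at the origin, such as $\frac12\|u\|^2$. For $\theta\in\mathbb R^n$, take

$$f_1=\dots=f_{n-1}=0,\qquad f_n(u)=W_0(u-\theta).$$

There is a read-out rule of accuracy $\eta$ under which, for every scheme and every initial action,

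$$\liminf_{t\to\infty}\frac1t\ln\|u(t)-\theta\|\ge-\gamma$$

for Lebesgue-almost every $\theta$. If $\eta\ge1/n$, then $u(t)$ fails to converge to $\theta$ for almost every $\theta$.

*Proof:* Partition $[-1,1]$ into $M$ intervals of equal length. Let $\tilde r_n$ be the midpoint of the interval containing $r_n$. Give every agent the read-out

$$y_i=(r_1+\dots+r_{n-1}+\tilde r_n)/n.$$

Its error is at most $1/(nM)\le\eta$.

Agents $1,\dots,n-1$ always measure zero utility. By induction, their observations in the first $p$ periods are determined by the first $p$ values of $\tilde r_n$. As $\theta$ varies, $(u_1,\dots,u_{n-1})(pT)$ therefore takes at most $M^p$ values.

Fix $\gamma'>\gamma$. The points of $\mathbb R^{n-1}$ within $e^{-\gamma'pT}$ of one of these values form a set of measure at most

$$M^p\big(2e^{-\gamma'pT}\big)^{n-1}=2^{n-1}e^{-(n-1)(\gamma'-\gamma)pT}.$$

This is summable in $p$. By the Borel–Cantelli lemma, almost every $\theta$ satisfies $\|u(pT)-\theta\|>e^{-\gamma'pT}$ for all large $p$. Let $\gamma'$ decrease to $\gamma$ along a sequence. Since $u$ is constant on each period, the first claim follows.

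If $\eta\ge1/n$, then $M=1$, and the first $n-1$ actions do not depend on $\theta$. They can converge to $(\theta_1,\dots,\theta_{n-1})$ for at most one value of this vector. ∎

### B. The Filter with a Noisy Read-Out

Theorem 4 concerns worst-case errors in (2). It does not restrict methods that exploit a noise-free linear filter, such as finite-time consensus [19]. It does apply to (1) when the read-out carries arbitrary noise bounded by $\eta_0\in(0,1/n)$.

Indeed, by Lemma 2.1 this network has accuracy $\eta_0+Ce^{-\sigma T}$, and the noise can produce any read-out within $\eta_0-Ce^{-\sigma T}$ of $\bar r$. Suppose $1/(n\eta_0)$ is not an integer. Then these two numbers give the same $M$ for all large $T$. For such $T$, Theorems 2 and 4 show that the best guaranteed exponent is exactly $\ln\lceil1/(n\eta_0)\rceil/((n-1)T)$.

### C. Wind Farm Power Maximization

Consider three turbines, as in [1], with $f_i$ equal to minus the power of turbine $i$. Suppose that $W$ satisfies Assumption 1 at an interior operating point. Any consensus accuracy $\eta<1/3$ then suffices for exact local convergence. For $\eta=0.01$ we have $M=34$, and the asymptotic error factor per period is at most $34^{-1/2}\approx0.17$. Wake delays shorter than $T$ have no effect, because actions are held for a full period and utilities are read at its end.

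## V. Conclusion

With a sampled seeking law, the consensus filter of [1] supports exact convergence to a nondegenerate minimizer of the welfare function. In the model (2), convergence can be guaranteed precisely when $\eta<1/n$, and the best guaranteed asymptotic exponent is $\ln\lceil1/(n\eta)\rceil/((n-1)T)$. Under Assumption 2 this exponent is reached from every initial action without tuning, although the limit may be only a local minimizer.

The results rely on a common clock and on noise-free utility measurements, since the difference quotients use vanishing amplitudes. Theorem 2 gives no bound on the length of the transient. We also leave open whether the optimal exponent can be reached with the small memory of Theorem 3.

## References

[1] A. Menon and J. S. Baras, "Collaborative extremum seeking for welfare optimization," in *Proc. 53rd IEEE Conference on Decision and Control*, pp. 346–351, 2014.

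[2] R. Freeman, P. Yang, and K. Lynch, "Stability and convergence properties of dynamic average consensus estimators," in *Proc. 45th IEEE Conference on Decision and Control*, pp. 338–343, 2006.

[3] M. Guay, I. Vandermeulen, S. Dougherty, and P. J. McLellan, "Distributed extremum-seeking control over networks of dynamic agents," in *Proc. American Control Conference*, 2015.

[4] S. Dougherty and M. Guay, "An extremum-seeking controller for distributed optimization over sensor networks," *IEEE Transactions on Automatic Control*, vol. 62, 2017.

[5] Y. Tang, Z. Ren, and N. Li, "Zeroth-order feedback optimization for cooperative multi-agent systems," *Automatica*, vol. 148, 110741, 2023.

[6] W. Wang, Z. He, G. Belgioioso, S. Bolognani, and F. Dörfler, "Online feedback optimization over networks: A distributed model-free approach," arXiv:2403.19834, 2024.

[7] C. T. Yilmaz, M. Diagne, and M. Krstic, "Exponential and prescribed-time extremum seeking with unbiased convergence," arXiv:2401.00300, 2024.

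[8] N. Mimmo, G. Carnevale, A. Testa, and G. Notarstefano, "Extremum seeking tracking for derivative-free distributed optimization," arXiv:2110.04234, 2021.

[9] J. N. Tsitsiklis and Z.-Q. Luo, "Communication complexity of convex optimization," *Journal of Complexity*, vol. 3, 1987.

[10] S. Magnússon, H. Shokri-Ghadikolaei, and N. Li, "On maintaining linear convergence of distributed learning and optimization under limited communication," arXiv:1902.11163, 2019.

[11] C.-Y. Lin, V. Kostina, and B. Hassibi, "Differentially quantized gradient methods," arXiv:2002.02508, 2020.

[12] F. Alimisis, P. Davies, and D. Alistarh, "Communication-efficient distributed optimization with quantized preconditioners," in *Proc. International Conference on Machine Learning*, 2021.

[13] A. R. Teel and D. Popović, "Solving smooth and nonsmooth multivariable extremum seeking problems by the methods of nonlinear programming," in *Proc. American Control Conference*, 2001.

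[14] J. Körner and K. Marton, "How to encode the modulo-two sum of binary sources," *IEEE Transactions on Information Theory*, vol. 25, 1979.

[15] Y. Lu and C. De Sa, "Moniqua: Modulo quantized communication in decentralized SGD," arXiv:2002.11787, 2020.

[16] S. Gratton, C. W. Royer, and L. N. Vicente, "A second-order globally convergent direct-search method and its worst-case complexity," *Optimization*, vol. 65, 2016.

[17] S. Tatikonda and S. Mitter, "Control under communication constraints," *IEEE Transactions on Automatic Control*, vol. 49, 2004.

[18] Z. Bar-Yossef, Y. Birk, T. S. Jayram, and T. Kol, "Index coding with side information," *IEEE Transactions on Information Theory*, vol. 57, 2011.

[19] S. Sundaram and C. N. Hadjicostis, "Finite-time distributed consensus in graphs with time-invariant topologies," in *Proc. American Control Conference*, 2007.
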